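\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\parhead}[1]{\textbf{#1}~}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\mbX}{\mathbf{X}}
\newcommand{\mbZ}{\mathbf{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\err}{err}

\title{Independent Support Identifies Deep Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A representation has independent support if the range of each dimension
does not depend on the values of the others. Wang and Jordan proposed
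this property as a basis for unsupervised disentanglement. Their
identifiability theorem, however, makes three assumptions about the
unknown map between two competing representations, and later guarantees
for nonlinear models require polynomial decoders or orthogonal
Jacobians. In this paper, we prove that independent support identifies
lossless autoencoders of any depth, width and weights in each of two
large classes. One contains networks with entire activations, such as
GELU; the other contains networks with tanh, logistic or SiLU
activations and softmax attention. Both contain deep coupling flows.
The factors may be arbitrarily correlated, and they are recovered up to
permutation, shift and scale. With two or more factors, a factor is
identifiable exactly when its support is neither a line nor a
half-line. We also remove two of the three assumptions from the original
theorem, treat vector-valued factors, and obtain a polynomial
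convergence rate for learning with an independence-of-support penalty.
\end{abstract}

\section{Introduction}

Unsupervised disentanglement seeks a representation
$\mbZ=(Z_1,\ldots,Z_d)=f(\mbX)$ of data $\mbX\in\R^m$ whose dimensions
match the factors that generated the data. Consider images of an object
that varies in size and brightness. Large objects may tend to be bright,
so statistical independence is the wrong criterion for separating the
two factors. Yet every size can occur with every brightness, and the
pair fills a rectangle. \citet{wang2021} call this property
\emph{independent support}. They derive it from a causal definition of
disentanglement and measure departures from it by the
independence-of-support score (IOSS).

Penalizing IOSS can recover size and brightness only if no entangled
representation also fills a rectangle. Theorem~11 of \citet{wang2021}
addresses this question. It states that two representations supported
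on boxes agree up to permutation and coordinate-wise bijections, under
three further assumptions on the map $h$ that relates them. Some
assumption is needed, since one can twist the inside of a box and leave
its boundary in place \citep{ghosh2022}.

Assumptions on $h$ are difficult to use, however, because $h$ involves
both the unknown factors and the output of the learning algorithm.
\citet{ghosh2022} point out that it is unclear what they mean for the
data-generating process. One would like a condition on each model
separately, and one that the neural networks used for representation
learning can satisfy.

In this work, we show that the choice of activation function supplies
such a condition. We consider autoencoders that reconstruct the data
exactly, in either of two function classes. The \emph{entire class}
contains networks with GELU, sine, Gaussian or polynomial activations.
The \emph{softmax class} contains networks with tanh, logistic, SiLU or
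Mish activations, multiplicative gates and softmax attention. Within
either class, any two representations supported on boxes agree up to
permutation, shift and scale (Theorem~\ref{thm:main}). The two
architectures need not match, no set of weights is excluded, and nothing
is assumed about the latent distribution beyond its support. The theorem
also covers disconnected and unbounded supports, for which it determines
exactly which factors are identifiable.

The key idea is that a bounded factor has \emph{two} endpoints. Each
endpoint gives a hyperplane that $h$ must carry to a hyperplane. One
such constraint leaves infinitely many degrees of freedom, but two
parallel ones force a component of $h$ to be affine. For the entire
class, this is a consequence of Picard's theorem. Networks in the softmax
class have complex poles, so that argument is unavailable. We instead
evaluate them with a substitute for the exponential function that
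removes all poles and preserves all identities between the networks.

Three further results accompany the main theorem. Without any
restriction on the function class, the conclusion of Wang and Jordan
follows from a weakened form of just one of their three assumptions on
$h$ (Theorem~\ref{thm:top}). Vector-valued factors with polytope supports
are identified block by block (Theorem~\ref{thm:polytope}). Finally, for
a fixed architecture with bounded weights, small reconstruction error
and small sample IOSS imply approximate recovery
(Theorem~\ref{thm:rate}).

\parhead{Related work.} Our results draw on several lines of research.

\emph{Identifiability from the support.} For linear mixtures, the shape
of the support identifies dependent bounded sources
\citep{cruces2010,tatli2021}. The closest nonlinear result is due to
\citet[Section~6]{ahuja2023}. They assume that the true and learned
decoders are polynomials of the same degree $p$, and that the true
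coefficient matrix has full column rank, which requires
$m\geq\binom{d+p}{p}$. A degree count makes $h$ affine, and the support
then removes the affine ambiguity. Their true decoder has a linear left
inverse, so it gives an autoencoder in our entire class. We need no
polynomial structure, degree bound or rank condition on coefficients,
and we allow every $m\geq d$. On the other hand, they leave the learned
encoder unrestricted and impose support independence only in pairs; we
use the joint condition of Wang and Jordan. \citet{roth2023} study the
pairwise criterion empirically.

\emph{Other restrictions on the model.} \citet{buchholz2022} identify
independent sources under conformal mixing. \citet{simon2026} state an
identifiability result for dependent factors on a box, assuming
orthogonal Jacobian columns and a further condition that relates the
two competing decoders. Other results admit neural decoders but restrict
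the latent density, for example to Gaussian mixtures \citep{kivva2022}
or to independent Laplace-like sources \citep{manring2026}.

\emph{Complex analysis and exponential algebra.} Analytic continuation
has been used to recover the weights of a network from its
input--output map \citep{fefferman1994,vlacic2021}; in our problem the
inputs of the decoder are unobserved. Entire coupling layers are known
in complex analysis as overshears \citep{andersen1992}, and our
treatment of the entire class uses standard arguments from that field.
The reduction of identities between exponential expressions to the rule
$e^{a+b}=e^ae^b$ is due to \citet{henson1984} and \citet{dries1984}. We
adapt it to softmax denominators using the theorem of \citet{ax1971},
which \citet{marcotte2026} have applied to interpolation by attention
networks. Our main technical step is to deduce from it a rigidity
property of invertible networks (Lemma~\ref{lem:wall}).

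\parhead{This paper.} Section~\ref{sec:top} sharpens the theorem of Wang
and Jordan in its original setting. Section~\ref{sec:classes} defines
the two function classes, Section~\ref{sec:main} presents the main
theorem, and Section~\ref{sec:polytope} extends it to vector-valued
factors. Section~\ref{sec:learn} turns to learning from finite samples,
and Section~\ref{sec:discussion} discusses limitations. All proofs are in
the supplementary materials.

\section{Identifiability from Independent Support}

We write $\supp(\mbZ)$ for the smallest closed set that contains $\mbZ$
with probability one. The support is \emph{independent} if it is a
product $S_1\times\cdots\times S_d$ of subsets of $\R$. A \emph{box} is
a product of compact intervals of positive length.

\subsection{From the Boundary of the Support to its Interior}
\label{sec:top}

We begin by isolating what is needed of the map between two
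representations. Theorem~11 of \citet{wang2021} concerns a differentiable
bijection $h$ between two boxes. Its Assumption~2 says that whether
$\partial h_i/\partial z_j$ vanishes does not depend on the coordinates
$z_{-j}$. Its Assumption~3 asks each $h_i$ to be invertible in each
argument, and its Assumption~4 rules out redundant support constraints.
The last two assumptions can be dropped, as can differentiability.

\begin{thm}[Identifiability from one condition on $h$]
\label{thm:top}
Let $h:B\to B'$ be a continuous bijection between boxes in $\R^d$. The
following are equivalent.
\begin{enumerate}
\item For all $i,j$, if $h_i$ is constant on a segment
$\{z:z_j\in I,\ z_{-j}=c\}$ in the boundary of $B$, then it is constant on
every parallel segment $\{z:z_j\in I,\ z_{-j}=c'\}$ in $B$.
\item There are a permutation $\pi$ and continuous bijections $q_j$
between intervals such that $h_{\pi(j)}(z)=q_j(z_j)$ for all $j$.
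\end{enumerate}
\end{thm}

Assumption~2 implies the first condition by the mean value theorem, so
Theorem~\ref{thm:top} contains the original result for boxes. (The proof
is in Appendix~\ref{app:top}.) Being an equivalence, it also shows that
the condition on $h$ cannot be weakened further. The remaining task is
to find models for which the condition holds automatically.

\subsection{Defining Lossless Deep Representations}
\label{sec:classes}

\begin{defn}[Entire and softmax classes]
\label{defn:classes}
The \emph{entire class} $\cE$ consists of the functions $\R^n\to\R$,
$n\geq1$, that extend holomorphically to $\C^n$. The \emph{softmax class}
$\cS$ consists of the functions obtained from real constants and
coordinates by finitely many sums, products, and operations
\begin{align}
\label{eq:ops}
\varphi\mapsto e^{\varphi},\qquad
(\varphi_1,\ldots,\varphi_r)\mapsto
\frac{1}{e^{\varphi_1}+\cdots+e^{\varphi_r}}.
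\end{align}
A vector-valued map belongs to a class if all its components do.
\end{defn}

Throughout, $\cF$ denotes one of these two classes. Both consist of
real-analytic functions, contain the affine maps, and are closed under
sums, products, exponentials and composition. The class $\cE$ contains
the GELU activation $t\Phi(t)$, where $\Phi$ is the Gaussian distribution
function. The class $\cS$ contains the softmax function and the logistic
function $\sigma(t)=1/(e^0+e^{-t})$. It therefore contains
$\tanh t=2\sigma(2t)-1$, the SiLU activation $t\sigma(t)$, and the usual
tanh approximation of GELU. It also contains the Mish activation
$t(e^{2t}+2e^t)/(e^{2t}+2e^t+2)$.

\begin{defn}[Lossless representations]
\label{defn:lossless}
A representation $\mbZ=f(\mbX)\in\R^d$ is a \emph{lossless
$\cF$-representation} of $\mbX$ if $f\in\cF$, some decoder $g\in\cF$
satisfies $g(f(\mbX))=\mbX$ almost surely, and $\supp(\mbZ)$ has nonempty
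interior in $\R^d$.
\end{defn}

\parhead{The data-generating process.} Definition~\ref{defn:lossless}
refers to one model at a time, and its conditions on $f$ and $g$ can be
guaranteed by the architecture. For example, let $\mbX=g(\mbZ)$, where
$g$ is any composition of injective affine maps and coupling layers
\begin{align*}
(u,v)\mapsto\big(u,\ v\odot e^{s(u)}+t(u)\big),\qquad s,t\in\cF,
\end{align*}
as in \citet{dinh2017}. Each layer has a left inverse in $\cF$, whatever
its weights. Hence the factors $\mbZ$ form a lossless
$\cF$-representation whenever their support has interior. These models
are expressive: coupling flows can approximate arbitrary smooth
diffeomorphisms in $L^p$ on compact sets \citep{teshima2020}. The
definition applies equally to autoencoders whose encoder and decoder are
trained as separate networks.

\subsection{Identifying Deep Representations}
\label{sec:main}

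We now state the main result. Call a factor \emph{two-sided} if its
support is neither $\R$ nor a closed half-line. Every bounded factor is
two-sided, and so is every factor whose support has a gap.

\begin{thm}[Identifiability of deep representations with independent
support]
\label{thm:main}
Let $\mbZ\in\R^d$ and $\mbZ'\in\R^{d'}$ be lossless
$\cF$-representations of $\mbX$, both with independent support. Let $J$
and $J'$ index their two-sided factors.
\begin{enumerate}
\item We have $d=d'$, and there are a bijection $\pi:J\to J'$ and
constants $\alpha_j\neq0$, $\beta_j$ such that, almost surely,
\begin{align*}
Z'_{\pi(j)}=\alpha_jZ_j+\beta_j\qquad\text{for all }j\in J.
\end{align*}
In particular, if $\mbZ$ is bounded, then $\mbZ'$ equals $\mbZ$ up to
permutation, shift and scale.
\item If $d\geq2$ and $j\notin J$, then $\mbX$ has a lossless
$\cF$-representation with the same support as $\mbZ$, none of whose
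dimensions is a continuous function of $Z_j$.
\end{enumerate}
\end{thm}

Theorem~\ref{thm:main} makes none of Assumptions~2--4 of
\citet{wang2021}. It also reduces their ambiguity from an arbitrary
bijection of each factor to two constants. (The proof is in
Appendix~\ref{app:main}.)

\parhead{A two-dimensional example.} To see why the result holds, return
to size and brightness, and take $\cF=\cE$. Suppose both representations
fill $[0,1]^2$. The map $h=f'\circ g$ and its inverse $f\circ g'$ are
entire, so $h$ is a bijection of $\C^2$. After relabeling, it maps each
side of the square to itself. By analytic continuation, it maps each of
the complex lines $\{z_1=0\}$ and $\{z_1=1\}$ onto itself. Now fix
$c\notin\{0,1\}$. By injectivity, the entire function
$z_2\mapsto h_1(c,z_2)$ omits the values $0$ and $1$, and Picard's theorem
makes it constant. Thus the learned size does not depend on the true
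brightness.

\parhead{The general argument.} Two lemmas let us treat both classes
together. A \emph{multiplier} is a function of the form
\begin{align*}
u=\frac{c_1e^{\varphi_1}+\cdots+c_re^{\varphi_r}}
{e^{\psi_1}+\cdots+e^{\psi_s}},\qquad
c_i\in\R,\quad\varphi_i,\psi_l\in\cF.
\end{align*}
Multipliers on $\R^d$ form a ring that contains the constants. The first
lemma says that we may compare coefficients as though multipliers were
constants.

\begin{lemma}[Comparing coefficients]
\label{lem:indep}
If $\varphi_1,\ldots,\varphi_r\in\cF$ have pairwise nonconstant
differences, then $e^{\varphi_1},\ldots,e^{\varphi_r}$ are linearly
independent over $\R[z_1,\ldots,z_d]$. Consequently, if multipliers
$u_0,\ldots,u_d$ satisfy $u_0(z)+\sum_ju_j(z)z_j=0$ on $\R^d$, then they
all vanish identically.
\end{lemma}

This lemma follows from classical theorems of Borel and Ax
(Appendix~\ref{app:indep}). The second lemma describes what one face of
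the support reveals about $h$ (Appendix~\ref{app:wall}).

\begin{lemma}[The constraint from one face]
\label{lem:wall}
Let $h,k\in\cF$ be mutually inverse maps of $\R^d$, and let $\ell,\ell'$
be nonconstant affine functions. Suppose $\ell'\circ h$ vanishes on a
nonempty relatively open subset of $\{\ell=0\}$. Then $h$ maps
$\{\ell=0\}$ onto $\{\ell'=0\}$, and $\ell'\circ h=u\,\ell$ for a
multiplier $u$.
\end{lemma}

In the example, two opposite sides give $h_1=uz_1$ and $h_1-1=v(z_1-1)$.
Subtracting and comparing coefficients yields $u=v=1$.

\parhead{The role of the assumptions.} The following examples show why
the function classes matter. In each, $\mbX=\mbZ$ is uniform on a square.

\emph{Both encoder and decoder must be restricted.} For $0<t\leq1/2$, the
polynomial map
\begin{align}
\label{eq:poly}
h_t(z)=\big(z_1,\ z_2+t\,z_1z_2(1-z_2)\big)
\end{align}
is a bijection of $[0,1]^2$. Using it as an encoder, or as a decoder,
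gives an entangled representation with independent support.

\emph{Real analyticity is not enough.} The map
$(z_1+\frac14\sin(\pi z_1)\sin z_2,\ z_2)$ is a bijection of $\R^2$ with
positive Jacobian determinant, so its inverse is real analytic. It
preserves $[0,1]^2$ and entangles the factors.

\emph{The theorem fails for ReLU flows.} Let $s(t)=\max(0,\frac14-|t|)$,
and consider the coupling layers $A(z)=(z_1+s(z_2),z_2)$ and
$B(z)=(z_1,z_2+s(z_1))$. Put $h=B^{-1}\circ A^{-1}\circ B\circ A$. If
$|z_2|\geq\frac12$, then the two $A$-layers act trivially and the
$B$-layers cancel. If $|z_1|\geq\frac12$, the roles are reversed. So $h$
preserves $[-1,1]^2$, fixes its boundary pointwise, and even preserves the
uniform distribution. It is not a coordinate-wise map up to permutation,
since $h(0,0)=(0,-\frac14)$.

\subsection{Extending Identifiability to Vector-valued Factors}
\label{sec:polytope}

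Some factors are vectors; for example, the proportions of three colors
range over a triangle. Independent support then means a product of
polytopes. We call a polytope \emph{indecomposable} if it is not affinely
equivalent to a product of two polytopes of positive dimension.

\begin{thm}[Identifiability with polytope supports]
\label{thm:polytope}
If two lossless $\cF$-representations of $\mbX$ have compact convex
polytopes as their supports, then they differ by an invertible affine
map. Suppose moreover that each representation is divided into blocks,
and that its support is a product of indecomposable polytopes, one for
each block. Then the blocks agree up to permutation and an invertible
affine map of each block.
\end{thm}

Neither the polytopes nor the number and sizes of the blocks need to be
known. (The proof is in Appendix~\ref{app:polytope}.)

\section{Learning with IOSS from Finite Samples}
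\label{sec:learn}

A trained autoencoder satisfies the two requirements of
Theorem~\ref{thm:main} only approximately, and only on a sample. We next
show that the conclusion is stable under these errors.

\parhead{The setting.} Let $\mbZ$ be a lossless $\cF$-representation of
$\mbX=g(\mbZ)$ with support $Q=[0,1]^d$. Consider encoders
$f_\theta:\R^m\to\R^d$ and decoders $g_\theta:\R^d\to\R^m$ in $\cF$ that
are jointly real analytic in the input and the parameter $\theta$. We
restrict $\theta$ to a box $\Theta$. Any fixed architecture built from
the activations above, with bounded weights, is of this form.

Given data $x_i=g(z^{(i)})$ with $z^{(i)}\in Q$, $i=1,\ldots,n$, we
consider parameters for which no dimension of $f_\theta$ is constant on
the sample. Shift and scale each dimension of the codes $f_\theta(x_i)$
to have minimum $0$ and maximum $1$, and call the results $y_i(\theta)$.
Define
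\begin{align*}
\hat r(\theta)=\max_i\|g_\theta(f_\theta(x_i))-x_i\|,\qquad
\hat I(\theta)=\max_{w\in Q}\min_i\|w-y_i(\theta)\|.
\end{align*}
The second quantity is the sample IOSS of \citet{wang2021}, with unsquared
distances and an exact maximum in place of random draws. To measure
recovery, let $\bar h_\theta$ be $f_\theta\circ g$ with each dimension
shifted and positively scaled to have range $[0,1]$ on $Q$, and set
\begin{align*}
\err(\theta)=\min_{s}\max_{z\in Q}\|\bar h_\theta(z)-s(z)\|.
\end{align*}
Here $s$ ranges over the symmetries of $Q$, which are generated by
permutations and the reflections $z_j\mapsto1-z_j$.

\begin{thm}[Approximate recovery from a sample]
\label{thm:rate}
There are constants $C,\gamma>0$, depending only on $g$ and the
parametric family, such that for every sample and every $\theta$ as above,
\begin{align*}
\err(\theta)\leq C\big(\hat r(\theta)+\hat I(\theta)+\delta_n\big)^\gamma,
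\qquad\delta_n=\max_{z\in Q}\min_i\|z-z^{(i)}\|.
\end{align*}
Suppose also that the family contains the true autoencoder, the sample is
i.i.d., and $\mbZ$ has a density bounded away from zero on $Q$. If
$\hat\theta_n$ minimizes $\hat r+\hat I$ to within $1/n$, then
$\err(\hat\theta_n)=O\big((\log n/n)^{\gamma/d}\big)$ almost surely.
\end{thm}

The proof is in Appendix~\ref{app:rate}. The exponent must depend on the
architecture. Take $\mbX=\mbZ$, the encoder $h_t$ of \eqref{eq:poly}, and
as decoder the Taylor polynomial of $h_t^{-1}$ in $t$ of order $N$. Both
are polynomial maps. As the sample fills the square, $\hat I$ tends to
zero and $\hat r=O(t^{N+1})$, while $\err=t/4$. Hence
$\gamma\leq1/(N+1)$ for this family.

\section{Discussion}
\label{sec:discussion}

We have shown that independent support identifies bounded factors in two
classes of deep autoencoders. This gives an answer to the question of
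\citet{ghosh2022}: the required property of $h$ follows from conditions on
the true and learned models separately. It also gives IOSS-penalized
learning a consistency guarantee for well-specified neural models.

The results have limits. Both autoencoders must lie in the same class, so
we do not cover a network that combines exact GELU with softmax. Softplus
and layer normalization are not covered either, and we leave their status
open. Theorem~\ref{thm:rate} concerns near-optimal solutions and gives no
explicit exponent. Bounding this exponent in terms of depth and width
would indicate how accurately a given architecture must be trained before
its representation becomes disentangled.

\clearpage
\appendix
\textbf{\Large Supplementary Materials}

We repeatedly use an elementary fact: if finitely many closed sets cover a
nonempty open subset of a Euclidean space, then one of them contains a
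nonempty open part of that subset.

\section{Proof of Theorem~\ref{thm:top}}
\label{app:top}

\begin{proof}
The second condition clearly implies the first. For the converse, we may
take $d\geq2$ and $B=B'=[0,1]^d$. By compactness, $h$ is a homeomorphism.
By invariance of domain, it maps boundary to boundary, and no $h_i$ is
constant on a nonempty open set.

Let $N_{ij}$ be the open set of $t\in(0,1)$ that lie in an open interval
$I$ such that $h_i$ is constant on every segment
$\{z_j\in I,\ z_{-j}=c\}$ in $B$. Put $A_j(t)=\{i:t\notin N_{ij}\}$. The set
$G_j=(0,1)\setminus\bigcup_i\partial N_{ij}$ is open and dense in $[0,1]$,
and $A_j$ is locally constant on it.

Choose open intervals $I_j\subset G_j$, and write $A_j$ for the value on
$I_j$. Fix $k$. The set $\{z:z_k=0,\ z_j\in I_j\text{ for }j\neq k\}$ is
mapped into the union of the faces of $B'$. Hence on some relatively open
sub-box of it, some component $h_{\pi(k)}$ is identically $0$ or
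identically $1$. The first condition gives $\pi(k)\notin A_j$ for every
$j\neq k$. We must have $\pi(k)\in A_k$, since otherwise $h_{\pi(k)}$ would
be constant on $\prod_jI_j$. It follows that $\pi(1),\ldots,\pi(d)$ are
distinct, so $\pi$ is a permutation and $A_k=\{\pi(k)\}$.

A permutation is determined by $d-1$ of its values. Changing one interval
$I_j$ at a time therefore shows that $\pi$ does not depend on the
intervals. Since the intervals can be arbitrarily small, $h_{\pi(k)}$ takes
values in $\{0,1\}$ on a dense subset of the face $\{z_k=0\}$. By
continuity and connectedness, it is constant on that face. The first
condition with $I=[0,1]$ now shows that $h_{\pi(k)}$ depends only on $z_k$.
These functions of one variable are bijections because $h$ is.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
\parhead{The transition map.} Let $(f,g)$ and $(f',g')$ be the two
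autoencoders, and set $h=f'\circ g$ and $k=f\circ g'$. These maps lie in
$\cF$, and almost surely $\mbZ'=h(\mbZ)$ and $\mbZ=k(\mbZ')$. By
continuity, $k\circ h$ is the identity on $S=\supp(\mbZ)$. This set has
interior, so $k\circ h$ is the identity on $\R^d$ by analyticity.
Likewise, $h\circ k$ is the identity on $\R^{d'}$. Thus $h$ is a
diffeomorphism, $d=d'$, and $h$ maps $S$ onto $S'=\supp(\mbZ')$ and
$\partial S$ onto $\partial S'$. So far we have not used independent
support.

\parhead{Matching faces.} Write $S=\prod_jS_j$ and $S'=\prod_iS'_i$. All
these factors are closed and have nonempty interior. Let
$a\in\partial S_j$. The hyperplane $\{z_j=a\}$ contains a relatively open
ball that lies in $\partial S$. This ball is covered by the closed sets
$h_i^{-1}(\partial S'_i)$, $i=1,\ldots,d$, so some $h_i$ maps a smaller ball
into $\partial S'_i$. The boundary of a closed subset of $\R$ contains no
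interval of positive length. Hence $h_i$ equals a constant $a'$ on the
smaller ball. By Lemma~\ref{lem:wall}, $h$ maps $\{z_j=a\}$ onto
$\{w_i=a'\}$.

\parhead{Two-sided factors.} A closed subset of $\R$ with nonempty interior
and at most one boundary point is a line or a half-line. So for $j\in J$ we
can choose distinct $a,b\in\partial S_j$. The images of $\{z_j=a\}$ and
$\{z_j=b\}$ are disjoint hyperplanes of the form just found. They are
therefore $\{w_i=a'\}$ and $\{w_i=b'\}$ with the same $i$ and $a'\neq b'$.
Lemma~\ref{lem:wall} gives multipliers $u,v$ with
\begin{align*}
h_i-a'=u\,(z_j-a),\qquad h_i-b'=v\,(z_j-b).
\end{align*}
Subtracting, we obtain $(u-v)z_j+(vb-ua-b'+a')=0$. By
Lemma~\ref{lem:indep}, $u=v=(b'-a')/(b-a)$. Thus $h_i$ is a nonconstant
affine function of $z_j$. It maps $S_j$ onto $S'_i$, so $i\in J'$. The
assignment $\pi(j)=i$ is injective. By symmetry $|J'|\leq|J|$, so $\pi$ is
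a bijection.

\parhead{The other factors.} Let $j\notin J$ and choose $l\neq j$. Let $a$
be the endpoint of $S_j$, or $a=0$ if $S_j=\R$. Replace $z_j$ by
$a+(z_j-a)e^{z_l}$ and keep the other coordinates. This map and its inverse
lie in $\cF$ and preserve $S$. Composing them with $f$ and $g$ gives a
lossless $\cF$-representation with support $S$. On an open subset of $S$,
none of its dimensions is a function of $z_j$ alone. This proves the
second part, since an almost sure identity between continuous functions
holds on the whole support.
\end{proof}

\section{Proof of Lemma~\ref{lem:indep}}
\label{app:indep}

We first put functions in the softmax class into a convenient form. Let $K$
be a subfield of $\R$ that is closed under $\exp$. A \emph{$K$-formula} is
an expression built as in Definition~\ref{defn:classes} with constants in
$K$, and $\cS_K$ is the set of functions that such formulas define. Note
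that $\varphi(0)\in K$ for $\varphi\in\cS_K$. We call a polynomial
\emph{positive} if it is nonzero and has nonnegative coefficients.

\begin{lemma}[Ordering the exponentials]
\label{lem:tower}
Given finitely many functions in $\cS_K$ on $\R^d$, there are
$b_1,\ldots,b_r\in\cS_K$ that vanish at $0$, are linearly independent over
$\Q$, and have the following property. With $t_j=e^{b_j}$,
\begin{align}
\label{eq:tower}
b_j=\frac{P_j(z,t_1,\ldots,t_{j-1})}{D_j(t_1,\ldots,t_{j-1})},
\end{align}
where $P_j,D_j$ are polynomials over $K$ and $D_j$ is positive. Each given
function $\varphi$ equals $P(z,t_1,\ldots,t_r)/D(t_1,\ldots,t_r)$ for
polynomials of the same kind, and $\varphi-\varphi(0)$ is an integer
combination of the $b_j$.
\end{lemma}

\begin{proof}
Choose formulas for the given functions. List these formulas, and all
subformulas that occur as exponents in \eqref{eq:ops}, as
$\psi_1,\ldots,\psi_N$, with each formula after the exponents that occur in
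it. Going through the list, retain $\psi_i-\psi_i(0)$ if it is not in the
$\Q$-span of the functions already retained. Divide the retained functions
by a common positive integer to obtain $b_1,\ldots,b_r$, chosen so that each
$\psi_i-\psi_i(0)$ is an integer combination of those $b_j$ retained by
step $i$.

Then $e^{\psi_i}$ is a positive element of $K$ times a Laurent monomial in
the corresponding $t_j$. For each $s$, the quotients
$P(z,t_1,\ldots,t_s)/D(t_1,\ldots,t_s)$ with $D$ positive form a ring. This
ring contains the Laurent monomials in $t_1,\ldots,t_s$ and the reciprocals
of their positive combinations. Hence $\psi_i$ is such a quotient in the
$t_j$ retained \emph{before} step $i$. All the claims follow.
\end{proof}

We use two published theorems.

\emph{Borel's theorem} \citep[Theorem~1.51]{yang2003}. If
$\varphi_1,\ldots,\varphi_r$ are entire functions of one variable with
pairwise nonconstant differences, and polynomials $p_i$ satisfy
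$\sum_ip_ie^{\varphi_i}=0$, then every $p_i$ is zero.

\emph{Ax's theorem} \citep{ax1971}. If
$y_1,\ldots,y_N\in\C[[z_1,\ldots,z_d]]$ have no constant terms and are
linearly independent over $\Q$, then
\begin{align*}
\operatorname{trdeg}_{\C}\C(y_1,\ldots,y_N,e^{y_1},\ldots,e^{y_N})
\geq N+\operatorname{rank}(\partial y_i/\partial z_j).
\end{align*}

\begin{proof}[Proof of Lemma~\ref{lem:indep}]
\parhead{The entire class.} Suppose $\sum_ip_ie^{\varphi_i}=0$ with
$p_1\neq0$. Choose a point at which $p_1$ and all gradients
$\nabla(\varphi_i-\varphi_l)$, $i\neq l$, are nonzero. Choose a line through
it along which none of these differences has zero derivative at that point.
Restricting the identity to this line contradicts Borel's theorem.

\parhead{The softmax class.} Apply Lemma~\ref{lem:tower} to the $\varphi_i$
with $K=\R$, obtaining $b=(b_1,\ldots,b_s)$ and $t=(t_1,\ldots,t_s)$. For
all but countably many $\mu\in\R$, the $d+s$ functions
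$\mu z_1,\ldots,\mu z_d,b_1,\ldots,b_s$ are linearly independent over $\Q$.
Indeed, a rational relation must involve some $\mu z_j$, and its
coefficients then determine $\mu$. Fix such a $\mu$. The Jacobian of these
functions has rank $d$, so by Ax's theorem they and their exponentials
generate a field of transcendence degree at least $2d+s$. By
\eqref{eq:tower}, this field is generated by the $2d+s$ functions $z_j$,
$e^{\mu z_j}$ and $t_l$. In particular, $z_1,\ldots,z_d,t_1,\ldots,t_s$ are
algebraically independent over $\C$. The $e^{\varphi_i}$ are nonzero
multiples of distinct Laurent monomials in $t$, so they are linearly
independent over $\R[z]$.

\parhead{Multipliers.} Write $u_0,\ldots,u_d$ over a common denominator,
and merge exponents that differ by constants. The numerator of $u_j$ becomes
$\sum_ic_{ij}e^{\varphi_i}$, where the $\varphi_i$ have pairwise nonconstant
differences. The assumed identity reads
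$\sum_i(c_{i0}+\sum_{j\geq1}c_{ij}z_j)e^{\varphi_i}=0$. By the first part,
every $c_{ij}$ is zero.
\end{proof}

\section{Proof of Lemma~\ref{lem:wall}}
\label{app:wall}

Affine changes of coordinates preserve $\cF$ and the multipliers, so we may
take $\ell(z)=z_1$ and $\ell'(w)=w_1$. By analyticity, $h$ maps the whole
hyperplane $\{z_1=0\}$ into $\{w_1=0\}$. As $h$ is a diffeomorphism of
$\R^d$, the image is both open and closed in $\{w_1=0\}$, and hence equals
it. We thus have
\begin{align}
\label{eq:ids}
k\circ h=\mathrm{id},\qquad h\circ k=\mathrm{id},\qquad
h_1(0,z_2,\ldots,z_d)=0,\qquad k_1(0,w_2,\ldots,w_d)=0.
\end{align}
It remains to show that $h_1=uz_1$ for a multiplier $u$.

\subsection{The entire class}

The identities \eqref{eq:ids} extend to $\C^d$. Hence $h_1=uz_1$ and
$k_1=vw_1$ with $u,v$ entire. From $z_1=k_1\circ h=(v\circ h)\,u\,z_1$ we get
$(v\circ h)\,u=1$. So $u$ has no zeros in $\C^d$. It is real on $\R^d$, and
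therefore $u=\pm e^{\varphi}$ with $\varphi\in\cE$. \qed

\subsection{The softmax class}

Let $K$ be a countable subfield of $\R$ that is closed under $\exp$ and
contains the constants in some formulas for $h$ and $k$. Call
$\lambda:\C\to\R$ \emph{admissible} if it is $\Q$-linear and restricts to
the identity on $K$. No continuity is required. The function
\begin{align*}
E_\lambda(\zeta)=e^{\lambda(\zeta)},\qquad\zeta\in\C,
\end{align*}
turns sums into products, agrees with $\exp$ on $K$, and takes only
positive real values. Replacing $\exp$ by $E_\lambda$ in a $K$-formula
$\tau$ thus gives a function $\tau^\lambda:\C^d\to\C$. It is defined
everywhere, because the denominators in \eqref{eq:ops} remain positive.

\begin{lemma}[Changing the exponential preserves identities]
\label{lem:transfer}
If two $K$-formulas $\tau,\tau'$ define the same function on $\R^d$, then
$\tau^\lambda=\tau'^\lambda$ on $\C^d$ for every admissible $\lambda$.
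\end{lemma}

\begin{proof}
It suffices to treat a formula $\tau$ that defines the zero function. We
induct on its depth $n$, the largest number of nested operations
\eqref{eq:ops}. If $n=0$, then $\tau$ is the zero polynomial.

Let $n\geq1$. Expanding the outermost sums and products over a common
denominator rewrites $\tau$ as
\begin{align*}
\frac{\sum_ip_i(z)\exp(\tau_i)}{\sum_l\exp(\rho_l)},
\end{align*}
where $p_i\in K[z]$ and the $K$-formulas $\tau_i,\rho_l$ have depth less
than $n$. This rewriting uses only field arithmetic, $\exp(0)=1$, and
$\exp(a+b)=\exp(a)\exp(b)$. It is therefore also valid for $E_\lambda$.

Group the indices $i$ so that two are in the same group when the
corresponding real functions $\tau_i$ differ by a constant. In a group $G$
with representative $i_0$, write $\tau_i=\tau_{i_0}+c_i$. Evaluation at $0$
shows that $c_i\in K$. Lemma~\ref{lem:indep} gives
$\sum_{i\in G}e^{c_i}p_i=0$ as a polynomial. The induction hypothesis gives
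$\tau_i^\lambda=\tau_{i_0}^\lambda+c_i$. Hence
\begin{align*}
\sum_{i\in G}p_i\,E_\lambda(\tau_i^\lambda)
=E_\lambda(\tau_{i_0}^\lambda)\sum_{i\in G}e^{c_i}p_i=0.
\end{align*}
Summing over the groups gives $\tau^\lambda=0$.
\end{proof}

We may now write $\varphi^\lambda$ for any $\varphi\in\cS_K$. This operation
respects sums, products and composition, since it does so for formulas.
Applying it to \eqref{eq:ids} shows that $h^\lambda$ is a bijection of
$\C^d$ with inverse $k^\lambda$, and that
\begin{align}
\label{eq:zeros}
h_1^\lambda(\zeta)=0\quad\Longrightarrow\quad
\zeta_1=k_1^\lambda(h^\lambda(\zeta))=0
\end{align}
for every admissible $\lambda$. The freedom to choose $\lambda$ makes this
implication very restrictive.

\parhead{Warm-up example.} The function $z_1+e^{z_1}-1$ vanishes on $\R^d$
only where $z_1=0$, but it cannot equal $h_1$. Choose $\eta>0$ outside $K$,
put $\zeta_1=1-\eta$, and choose an admissible $\lambda$ with
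$\lambda(\zeta_1)=\log\eta$. Then $\zeta_1+E_\lambda(\zeta_1)-1=0$ although
$\zeta_1\neq0$.

\parhead{General argument.} Apply Lemma~\ref{lem:tower} to write
$h_1=P(z,t)/D(t)$, with $P$ a nonzero element of $K[z,T_1,\ldots,T_r]$. We
claim that every irreducible factor of $P$ that involves a $z$-variable is a
constant multiple of $z_1$. Suppose instead that $\Pi$ is an irreducible
factor that involves $z_i$ and is not such a multiple. Let $s$ be the
largest index for which $\Pi$ involves $T_s$, with $s=0$ if there is none.
We construct $\zeta$ and $\lambda$ that violate \eqref{eq:zeros}.

\emph{Step 1: a generic zero of $\Pi$.} Assign positive real values,
algebraically independent over $K$, to all of the variables
$z_1,\ldots,z_d,T_1,\ldots,T_s$ except $z_i$. This is possible because $K$ is
countable. Then $\Pi$ becomes a nonconstant polynomial in $z_i$, and we assign
to $z_i$ one of its complex roots. We obtain a zero
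$(\zeta,\eta)\in\C^d\times(0,\infty)^s$ of $\Pi$.

By Gauss's lemma, $\Pi$ is irreducible over the field of rational functions
in the other variables. It therefore gives the minimal polynomial of
$\zeta_i$ over the field generated by their values, up to a scalar. A second
application of Gauss's lemma shows that every polynomial in
$K[z,T_1,\ldots,T_s]$ that vanishes at $(\zeta,\eta)$ is divisible by $\Pi$.
This has two consequences. First, $\zeta_1\neq0$. Second, if $s\geq1$, then
no nonzero polynomial in $K[z,T_1,\ldots,T_{s-1}]$ vanishes at this point,
because $\Pi$ involves $T_s$.

\emph{Step 2: an exponential that realizes this zero.} For $j\leq s$, define
\begin{align*}
\xi_j=\frac{P_j(\zeta,\eta_1,\ldots,\eta_{j-1})}
{D_j(\eta_1,\ldots,\eta_{j-1})}.
\end{align*}
The denominators are positive. These numbers are linearly independent in the
$\Q$-vector space $\C/K$. To see this, suppose $\sum_{j\leq s}q_j\xi_j=c$ with
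$q_j\in\Q$ and $c\in K$. The rational function $\sum_{j\leq s}q_jP_j/D_j-c$
does not involve $T_s$ and vanishes at $(\zeta,\eta)$, so it is zero by
Step~1. By \eqref{eq:tower}, $\sum_jq_jb_j=c$ on $\R^d$. Evaluation at $0$
gives $c=0$, and the linear independence of the $b_j$ gives $q_j=0$ for all
$j$.

Extending a $\Q$-basis, we can therefore choose an admissible $\lambda$ with
$\lambda(\xi_j)=\log\eta_j$ for all $j\leq s$. (If $s=0$, any admissible
$\lambda$ will do.) By Lemma~\ref{lem:transfer}, the identities
\eqref{eq:tower} hold for $E_\lambda$. Induction on $j$ then gives
\begin{align*}
b_j^\lambda(\zeta)=\xi_j,\qquad
t_j^\lambda(\zeta)=E_\lambda(\xi_j)=\eta_j,\qquad j\leq s.
\end{align*}
The remaining values $t_j^\lambda(\zeta)$ are positive reals. Hence
$D(t^\lambda(\zeta))>0$, while $P(\zeta,t^\lambda(\zeta))=0$ because $\Pi$
divides $P$. So $h_1^\lambda(\zeta)=0$ and $\zeta_1\neq0$. This contradicts
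\eqref{eq:zeros} and proves the claim.

\emph{Step 3: the order of vanishing.} By the claim, $P=z_1^nR(T)$ for some
$n\geq0$ and $R\in K[T]$. Thus $h_1=uz_1^n$, where $u=R(t)/D(t)$ is a
multiplier. If $n=0$, then $h_1^\lambda$ takes only real values, although
$h^\lambda$ maps onto $\C^d$. If $n\geq2$, then the gradient of $h_1$
vanishes on $\{z_1=0\}$, although $h$ is a diffeomorphism. Therefore $n=1$.
\qed

\section{Proof of Theorem~\ref{thm:polytope}}
\label{app:polytope}

\begin{proof}
Let $S,S'$ be the two polytopes, and let $h,k$ be as in the first step of
Appendix~\ref{app:main}. Let $\{\ell_i=0\}$, $i=1,\ldots,N$, be the facet
hyperplanes of $S$. Each facet of $S$ has a relatively open piece that $h$
maps into one facet of $S'$, say with hyperplane $\{\ell'_i=0\}$. By
Lemma~\ref{lem:wall}, $h$ maps $\{\ell_i=0\}$ onto $\{\ell'_i=0\}$, and
$\ell'_i\circ h=u_i\ell_i$ for a multiplier $u_i$. The same argument for $k$
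shows that every facet of $S'$ arises in this way.

Since $S'$ is bounded, the linear parts of the $\ell'_i$ span the dual space.
Each coordinate of $h$ is thus an affine function of the $u_i\ell_i$. We can
therefore write $h(z)=A(z)z+c(z)$, where the entries of $A$ and $c$ are
multipliers. The expression
\begin{align*}
\ell'_i\big(A(z)y+c(z)\big)-u_i(z)\,\ell_i(y)
\end{align*}
is affine in $y$, has multipliers in $z$ as coefficients, and vanishes when
$y=z$. By Lemma~\ref{lem:indep}, it vanishes for all $y$ and $z$.

A vertex $v$ of $S$ is the only common zero of the $\ell_i$ that vanish at it.
Since $h$ is a bijection, $h(v)$ is the only common zero of the corresponding
$\ell'_i$. Taking $y=v$ gives $A(z)v+c(z)=h(v)$ for every $z$. The vertices
affinely span $\R^d$, so $A$ and $c$ are constant and $h$ is affine.

For the second statement, identify the two latent spaces through $h$. Let
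$V_a$ and $V'_b$ be the spaces of linear functions of the blocks in the two
representations. Each family decomposes the dual space as a direct sum. The
facet normals of block $a$ span $V_a$. Each of them is also a facet normal of
$S'$, so it lies in some $V'_b$. Hence $V_a=\bigoplus_b(V_a\cap V'_b)$, and
every facet inequality of block $a$ involves a single summand. The polytope
of this block is therefore a product indexed by the nonzero summands. As it
is indecomposable, $V_a\subseteq V'_b$ for one $b$. By symmetry,
$V'_b\subseteq V_{a'}$ for one $a'$, which forces $a'=a$ and $V_a=V'_b$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}

We use the \L{}ojasiewicz inequality \citep[Theorem~6.4]{bierstone1988}: if
$\phi,\psi\geq0$ are continuous subanalytic functions on a compact subanalytic
set, and $\phi$ vanishes wherever $\psi$ does, then $\phi\leq C\psi^\gamma$ for
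some $C,\gamma>0$. We also use that sets and functions defined from analytic
functions on compact boxes by arithmetic, inequalities and quantifiers are
subanalytic \citep{dries1996}. This includes taking maxima and minima over a
box.

\begin{proof}
\parhead{The population bound.} Put $h_\theta=f_\theta\circ g$ and
\begin{align*}
r(\theta)=\max_{z\in Q}\|g_\theta(h_\theta(z))-g(z)\|,\qquad
\omega(\theta)=\min_j\Big(\max_Qh_{\theta,j}-\min_Qh_{\theta,j}\Big).
\end{align*}
The map $g$ is injective on $Q$. If $r(\theta)=0$, then $h_\theta$ is too, and
$\omega(\theta)>0$ by invariance of domain. The continuous function
$\max(r,\omega)$ is thus positive on $\Theta$. Choose $\epsilon>0$ below its
minimum, so that $\omega>\epsilon$ on the compact set
$\Theta_0=\{\theta\in\Theta:r(\theta)\leq\epsilon\}$.

On $\Theta_0$, the functions $r$, $\err$ and
$I(\theta)=\max_{w\in Q}\min_{z\in Q}\|w-\bar h_\theta(z)\|$ are continuous
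and subanalytic. If $r(\theta)+I(\theta)=0$, then $f_\theta(\mbX)$ is a
lossless $\cF$-representation whose support is a box. By
Theorem~\ref{thm:main}, $\bar h_\theta$ is then a symmetry of $Q$, so
$\err(\theta)=0$. The \L{}ojasiewicz inequality gives
$\err\leq C_0(r+I)^\gamma$ on $\Theta_0$.

\parhead{The sample bound.} The maps $h_\theta$ and $g_\theta\circ h_\theta-g$
are Lipschitz on $Q$ with a constant $L$ that does not depend on $\theta$.
Hence $r\leq\hat r+L\delta_n$. The minimum and maximum of each $h_{\theta,j}$
over the sample also differ from those over $Q$ by at most $L\delta_n$. For
$\theta\in\Theta_0$ and $4L\delta_n\leq\epsilon$, the two rescalings of
$h_\theta$ therefore differ by $O(\delta_n)$ on $Q$, and so
$|I-\hat I|=O(\delta_n)$, uniformly in $\theta$.

There is a constant $\kappa>0$ such that $\hat r+\delta_n\leq\kappa$ implies
both $\theta\in\Theta_0$ and $4L\delta_n\leq\epsilon$. In that case, the
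population bound gives the stated inequality. Otherwise the inequality holds
after increasing $C$, because $\err\leq\sqrt d$.

\parhead{The rate.} Partition $Q$ into equal cubes of volume between
$M\log n/n$ and $2^dM\log n/n$. For a large enough constant $M$, a union bound
shows that some cube contains no sample point with probability $O(n^{-2})$.
By the Borel--Cantelli lemma, $\delta_n=O((\log n/n)^{1/d})$ almost surely. At
the true parameter, $\hat r=0$ and $\hat I=O(\delta_n)$. Hence
$\hat r(\hat\theta_n)+\hat I(\hat\theta_n)=O(\delta_n+1/n)$, and the rate
follows from the sample bound.
\end{proof}

\end{document}
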